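# Narrowing Both Tails of a Discounted Return under Known and Uncertain Discount Factors

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

How narrow can a policy make the distribution of its discounted cost? We consider a fixed finite Markov decision process that is irreducible under every stationary policy. Under every action its cost can fall near either end of its range, as a click does. The target cost rate lies strictly between the least and greatest long-run averages, the confidence level exceeds 1/2, and the horizon $H=1/(1-\gamma)$ tends to infinity.

When $\gamma$ is known, the smallest tolerance that the conditional value-at-risk of both tails can meet is $\exp(-(I+o(1))H)$, with an explicit $I$. When one policy must serve a set of horizons in $[H,2H]$, the Chebyshev numbers of that set determine the exponent up to constant factors. For the whole interval the exponent has order $\sqrt H$, and a single history-dependent policy attains this order at all large horizons. For value-at-risk, the tolerance is doubly exponentially small for a known horizon and $\exp(-\Theta(H/\log H))$ for the interval.

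## References Cited

1. M. Ghavamzadeh and Y. Chow. US Patent 10,311,467 B2, 2019.
2. N. Bäuerle and J. Ott. Markov decision processes with average-value-at-risk criteria. *Math. Methods Oper. Res.* 74, 2011.
3. M. Sobel. The variance of discounted Markov decision processes. *J. Appl. Probab.* 19, 1982.
4. S. Mannor and J. Tsitsiklis. Mean-variance optimization in Markov decision processes. *ICML*, 2011.
5. M. Moghimi, A. Coache, and H. Ku. Decoupling time and risk: risk-sensitive reinforcement learning with general discounting. arXiv:2602.04131, 2026.
6. R. Howard and J. Matheson. Risk-sensitive Markov decision processes. *Management Sci.* 18, 1972.
7. S. Asmussen and H. Nielsen. Ruin probabilities via local adjustment coefficients. *J. Appl. Probab.* 32, 1995.
8. C. S. Güntürk. Approximation by power series with ±1 coefficients. *Int. Math. Res. Not.*, 2005.
9. P. Borwein, T. Erdélyi, and G. Kós. Littlewood-type problems on [0,1]. *Proc. London Math. Soc.* 79, 1999.
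10. I. Daubechies and R. DeVore. Approximating a bandlimited function using very coarsely quantized data. *Ann. of Math.* 158, 2003.

## BACKGROUND

### 1. Technical Field

This paper concerns simultaneous constraints on both tails of the discounted cost of a Markov decision process (MDP). The tails are measured by conditional value-at-risk (CVaR) or value-at-risk (VaR).

### 2. Background and Relevant Art

Ghavamzadeh and Chow [1] describe giving up some expected return in exchange for a narrower return distribution. One of their examples is a promotional give-away, whose sponsor is harmed by too little uptake and also by too much. Their analysis treats one tail, stationary policies and one discount factor. The example prompts two further questions. How tight can the two tolerances be? And since the discount factor in a lifetime-value model is an estimate, how much of that tightness survives uncertainty about it?

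Sobel [3] computed the variance of stationary policies. Mannor and Tsitsiklis [4] showed that using the accumulated reward can improve the mean-variance trade-off, and studied the complexity of doing so. State augmentation gives optimal risk-sensitive policies for a specified discount factor [2] or discount function [5]. To our knowledge, the optimal width at long horizons has not been determined, for either known or uncertain discounting.

The closest results concern a noiseless problem. Güntürk [8] showed that a controller who *chooses* the coefficients of a two-valued power series can approximate an interior target to within $e^{-c/(1-\gamma)}$, for all $\gamma$ near 1 at once. A theorem of Borwein, Erdélyi and Kós [9] shows that this order is optimal. An advertiser can only *bias* the coefficients, and arbitrarily long runs of unwanted outcomes will occur. We show that this changes the optimal order.

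We borrow four ideas:

- the remaining-budget state [2];
- the multiplicative Bellman equation [6], used with a level-dependent exponent as in ruin theory [7];
- noise shaping from sigma-delta quantization [8, 10];
- estimating a power series on a disc tangent to the unit circle [9].

## BRIEF SUMMARY

Under Assumptions 1–3 below (irreducibility, noisy costs, an interior target and confidence above 1/2), the smallest two-sided tolerances are as follows.

| Horizons served by one policy | CVaR | VaR |
|---|---|---|
| $\{H\}$ | $\exp(-(I(m)+o(1))H)$ | $\exp(-e^{(I^*+o(1))H})$ |
| $[H,2H]$ | $\exp(-\Theta(\sqrt H))$ | $\exp(-\Theta(H/\log H))$ |

Theorem 1 gives the first row, with explicit constants. Theorem 2 gives the order of the CVaR exponent for every set of horizons in $[H,2H]$. Theorem 3 gives the second row, with one policy attaining both entries without knowing $H$. In comparison, when costs and transitions are conditionally independent, stationary policies need a tolerance that grows at least as $\sqrt H$ (Proposition 1).

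## DETAILED DESCRIPTION

The state and action spaces are finite. Given $(x_k,a_k)$, the pair $(C_k,x_{k+1})$ is drawn from a fixed law, with $C_k\in[0,1]$. A *policy* $\mu$ may use past states, actions and costs, as well as private randomness. The σ-field $\mathcal F_k$ contains everything determined before $(C_k,x_{k+1})$ is drawn. The letter $\pi$ denotes a deterministic stationary policy.

**Assumption 1.** Every $\pi$ induces an irreducible chain.

**Assumption 2.** For every state-action pair, both 0 and 1 lie in the support of the cost.

Let $m_-$ and $m_+$ be the least and greatest long-run average costs of the policies $\pi$, attained by $\pi_-$ and $\pi_+$. Then $0<m_-\le m_+<1$.

**Assumption 3.** The target rate satisfies $m_-<m<m_+$, and $\alpha\in(1/2,1)$.

Positive constants $c,K$ may change from line to line. They may depend on the MDP, $m$, $\alpha$ and fixed accuracy parameters, but not on the horizon or the policy.

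### Two-Sided CVaR Problem

For a horizon $h\ge2$, put $\gamma=1-1/h$. The deviation of the discounted cost from its target is
$$Z_h=\sum_{k\ge0}\gamma^kC_k-mh=f(\gamma),\qquad f(z)=\sum_{k\ge0}(C_k-m)z^k .$$
Recall that $\mathrm{VaR}_\alpha(Z)=\min\{z:\mathbb P(Z\le z)\ge\alpha\}$ and $\mathrm{CVaR}_\alpha(Z)=\min_\nu\{\nu+\mathbb E(Z-\nu)^+/(1-\alpha)\}$. Define
$$\beta_C(\mu,h)=\max\{\mathrm{CVaR}_\alpha(Z_h),\mathrm{CVaR}_\alpha(-Z_h)\},\qquad 
\beta_C^*(\mathcal H)=\inf_\mu\sup_{h\in\mathcal H}\beta_C(\mu,h).$$
Define $\beta_V$ and $\beta_V^*$ in the same way with VaR. We will use
$$\tfrac12\,\mathbb E|Z_h|\le\beta_C(\mu,h)\le\frac{\mathbb E|Z_h|}{1-\alpha},\tag{1}$$
$$\mathbb P(|Z_h|\le\beta)\ge\alpha\ \Longrightarrow\ \beta_V(\mu,h)\le\beta\ \Longrightarrow\ \mathbb P(|Z_h|\le\beta)\ge2\alpha-1.\tag{2}$$
The upper bound in (1) follows by taking $\nu=0$. For the lower bound, let $d=\min_\nu\mathbb E|Z_h-\nu|$. Then $\mathrm{CVaR}_{1/2}(\pm Z_h)=\pm\mathbb EZ_h+d$, while $\mathbb E|Z_h|\le|\mathbb EZ_h|+2d$. Statement (2) follows from the definition of VaR.

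**Proposition 1.** Suppose also that $C_k$ and $x_{k+1}$ are independent given $(x_k,a_k)$. For large $h$, every policy that ignores the realized costs has $\beta_C\ge\beta_V\ge c\sqrt h$.

*Proof.* Given the whole state-action sequence, the costs are independent, with variances bounded below. The Berry–Esseen inequality gives $\mathbb P(|Z_h|\le\beta)\le K(1+\beta)/\sqrt h$. Apply (2). ∎

### Calculating the Exponent

For real $\eta$, let $\lambda_\pi(\eta)$ be the Perron root of the matrix
$$A_\pi(\eta)_{xx'}=\mathbb E\big[e^{\eta C_0}\mathbf 1\{x_1=x'\}\mid x_0=x,\ a_0=\pi(x)\big].$$
For $\eta>0$, let $g(\eta)=\min_\pi\eta^{-1}\log\lambda_\pi(\eta)$, the optimal exponential-utility cost rate.

Each $\log\lambda_\pi$ is convex and analytic, and vanishes at 0. Its slope there is the average cost of $\pi$, which is less than 1. By Assumption 2, $\eta^{-1}\log\lambda_\pi(\eta)\to1$ as $\eta\to\infty$. Thus $\log\lambda_\pi$ is strictly convex, and $g$ is an increasing homeomorphism from $(0,\infty)$ onto $(m_-,1)$.

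There is a positive vector $v_\eta$, continuous in $\eta$, that solves the equation of [6]:
$$\min_a\mathbb E\big[e^{\eta C_0}v_\eta(x_1)\mid x_0=x,\ a_0=a\big]=e^{\eta g(\eta)}v_\eta(x).\tag{3}$$
Indeed, take the normalized Perron vector of a minimizing $\pi$. A strictly better action at one state would give a smaller Perron root, so (3) holds. Multiplying $A_{\pi'}v_\eta\ge e^{\eta g(\eta)}v_\eta$ by a left Perron vector shows that $v_\eta$ is the Perron vector of every minimizer $\pi'$. Continuity follows because there are finitely many policies, each minimizing on a closed set of $\eta$.

Set $g^{-1}(y)=0$ for $y\le m_-$, and define
$$I^+(y)=\int_{m_-}^y g^{-1}(s)\,ds .$$
The *mirrored MDP* has costs $1-C_k$. Let $I^-(y)$ be its function $I^+$ evaluated at $1-y$, and put
$$I(y)=\min\{I^+(y),I^-(y)\}.$$
On $[m_-,m_+]$, the function $I^+$ increases continuously from 0 and $I^-$ decreases continuously to 0. They meet at one interior point $y^*$. Write $I^*=I(y^*)=\max I$.

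### Optimal Width for a Known Discount Factor

Fix the horizon $H$. The remaining allowance per unit of discounted time is
$$y_0=m,\qquad y_{k+1}=y_k+\frac{y_k-C_k}{H-1}.\tag{4}$$
Since $Hy_k=C_k+\gamma Hy_{k+1}$, for every $k$ we have
$$Z_H=\gamma^k\Big(\sum_{j\ge0}\gamma^jC_{k+j}-Hy_k\Big).\tag{5}$$

**Algorithm 1.** *Input:* $H$, a resting level $y^\circ\in(m_-,m_+)$, and a small $\varepsilon>0$. At time $k$:

1. If $y_k\le y^\circ$, choose a minimizing action in (3) with $\eta=g^{-1}(\max\{y_k-\varepsilon,\ m_-+\varepsilon\})$.
2. Otherwise apply the same rule in the mirrored MDP, with allowance $1-y_k$.
3. Observe $C_k$ and update by (4).

**Theorem 1.** Under Assumptions 1–3, as $H\to\infty$:

(a) $H^{-1}\log\big(1/\beta_C^*(\{H\})\big)\to I(m)$;

(b) $H^{-1}\log\log\big(1/\beta_V^*(\{H\})\big)\to I^*$;

(c) the infimum of $\mathrm{Var}(Z_H)$ over policies with $\mathbb EZ_H=0$ is $\exp(-(I(m)+o(1))H)$.

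*Proof.* Fix a small $\delta>0$.

**Step 1 (One-step estimate).** Let $\phi$ be uniformly continuous, with values in a compact subinterval of $(0,\infty)$. Let $\Phi'=\phi$ and
$$M_k=e^{-(H-1)\Phi(y_k)}\,v_{\phi(y_k)}(x_k).$$
Uniformly for $y_k\in[-1,2]$, equation (4) gives
$$(H-1)\big(\Phi(y_k)-\Phi(y_{k+1})\big)=\phi(y_k)(C_k-y_k)+o(1).$$
By (3) and the continuity of $v_\eta$, every policy satisfies
$$\mathbb E[M_{k+1}\mid\mathcal F_k]\ge M_k\exp\big\{\phi(y_k)\,[g(\phi(y_k))-y_k]+o(1)\big\}.\tag{6}$$
Equality holds when $a_k$ minimizes (3) at $\eta=\phi(y_k)$.

**Step 2 (Every policy can fail).** Fix $y\in(m_-,m_+)$. We claim that, for large $H$, from any state and any $y_0\le y$,
$$\mathbb P(y_k\le-1\text{ for some }k\le KH)\ge e^{-(I^+(y)+\delta)H}.\tag{7}$$
For a given cost sequence, (4) is increasing in $y_0$, so we may take $y_0=y$.

Fix $\bar y\in(y,1)$. Take $\phi=g^{-1}+\delta/4$ on $[-1,\bar y]$, extended by constants, with $\Phi(-1)=0$. On this interval $g(\phi(s))>s$, so (6) gives $\mathbb E[M_{k+1}\mid\mathcal F_k]\ge e^cM_k$.

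Stop the submartingale $e^{-ck}M_k$ when $y_k$ leaves $(-1,\bar y)$, or at time $T$. Up to that time $M_k\le K$. Hence
$$M_0\le K\,\mathbb P(\text{lower exit by time }T)+Ke^{-(H-1)\Phi(\bar y)}+Ke^{-cT}.$$
If $T$ is a large enough multiple of $H$, the last two terms are $o(M_0)$. Since $\Phi(y)\le I^+(y)+\delta/2$, claim (7) follows. Its mirror image, for $y_0\ge y$, bounds the probability of reaching $[2,\infty)$ in terms of $I^-(y)$.

**Step 3 (Lower bounds).** By (5), $y_k\notin(-1,2)$ implies $|Z_H|\ge H\gamma^k$. Applying Step 2 at $y=m$ gives
$$\mathbb P(|Z_H|\ge cH)\ge e^{-(I(m)+\delta)H}.$$
This bounds the tolerance in (a), by (1), and the variance in (c) from below.

For (b), apply Step 2 at $y=y^*$, using the side on which the current allowance lies. Each block of $KH$ steps produces an exit from $(-1,2)$ with conditional probability at least $e^{-(I^*+\delta)H}$. So an exit occurs by time $T=e^{(I^*+2\delta)H}$ with probability tending to 1, uniformly over policies. By (2), $\beta_V^*(\{H\})\ge\gamma^T\ge e^{-T}$.

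**Step 4 (Upper bounds).** Run Algorithm 1. Choose $\varepsilon$ so small that $m$ and $y^\circ$ lie in $Y=(m_-+2\varepsilon,m_+-2\varepsilon)$ and
$$\int_{m_-+\varepsilon}^{y^\circ-\varepsilon}g^{-1}(s)\,ds>I^+(y^\circ)-\delta/2,$$
and so that the mirrored inequality holds too. Let $\tau$ be the exit time from $Y$. For large $H$ we have $y_\tau\in[0,1]$, so (5) gives $|Z_H|\le H\gamma^\tau$. This also holds when $\tau=\infty$.

Divide the time before $\tau$ into maximal runs on one side of $y^\circ$. Let $\phi$ be the function that specifies $\eta$ in the algorithm, extended by a constant above $y^\circ$. During a lower run, $g(\phi(y_k))-y_k=-\varepsilon$, so $M_k$ is a supermartingale. A lower run starting at $y$ therefore ends by leaving $Y$ with probability at most
$$K\exp\Big(-(H-1)\int_{m_-+2\varepsilon}^y\phi\Big).$$
Upper runs are symmetric.

Every run after the first starts within $1/(H-1)$ of $y^\circ$. It thus ends in an exit with conditional probability at most $e^{-(I(y^\circ)-\delta)H}$. The first run obeys the same bound if $y^\circ=m$, and its exit probability is $o(1)$ in any case.

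For (a), take $y^\circ=m$ and sum over the starting time of the last run:
$$\mathbb E|Z_H|\le H\sum_k\gamma^ke^{-(I(m)-\delta)H}=H^2e^{-(I(m)-\delta)H}.$$

For (c), the same policy has $\mathbb EZ_H^2\le H\,\mathbb E|Z_H|$. Under $\pi_\pm$ the mean of $Z_H$ is $(m_\pm-m)H+O(1)$. Choosing one of these policies at the outset, with probability at most $|\mathbb EZ_H|$, therefore makes the mean zero. This adds at most $H^2|\mathbb EZ_H|$ to the second moment.

For (b), take $y^\circ=y^*$ and $T=e^{(I^*-2\delta)H}$. Then $\mathbb P(\tau\le T)\to0$, so $\beta_V\le He^{-T/H}$. Letting $\delta\to0$ completes the proof. ∎

### Optimal Width for an Uncertain Discount Factor

For a nonempty set $\mathcal H\subseteq[H,2H]$, define its Chebyshev numbers and an exponent by
$$t_J=\min_{\zeta_1,\dots,\zeta_J\in\mathbb C}\ \sup_{h\in\mathcal H}\ \prod_{j=1}^J\frac{|h-\zeta_j|}{H},\qquad
\mathcal E(\mathcal H)=\max_{J\ge1}\ \min\Big\{\frac HJ,\ \log\frac1{t_J}\Big\}.$$
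Here $t_0=1$ and $\log(1/0)=\infty$. The minimizing points can be taken in $[H,2H]$, since projecting them there increases no factor. Also $t_{J+1}\le t_J/2$. Thus $t_J\le2^{-J}$ and $\mathcal E(\mathcal H)\ge c\sqrt H$.

**Theorem 2.** Under Assumptions 1–3, there are $c,K,H_0$ such that, for all $H\ge H_0$ and all nonempty $\mathcal H\subseteq[H,2H]$,
$$e^{-K\mathcal E(\mathcal H)}\le\beta_C^*(\mathcal H)\le e^{-c\,\mathcal E(\mathcal H)}.$$

**Theorem 3.** Under Assumptions 1–3:

(a) There is one policy $\mu$ such that, for all large $h$,
$$\beta_C(\mu,h)\le e^{-c\sqrt h},\qquad\beta_V(\mu,h)\le e^{-ch/\log h}.$$
Under this policy, almost surely, $|Z_h|\le e^{-ch/\log h}$ for all large $h$.

(b) For all large $H$,
$$\beta_C^*([H,2H])\ge e^{-K\sqrt H},\qquad\beta_V^*([H,2H])\ge e^{-KH/\log H}.$$

The policies in both theorems have the following form. Put $\Delta=\frac12\min\{m-m_-,\ m_+-m\}$.

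**Algorithm 2.** Start with $S_{-1}=0$. At time $t$:

1. Compute from the past a correction $u_t$ with $|u_t|\le\Delta$.
2. Follow $\pi_-$ if $S_{t-1}\ge0$, and $\pi_+$ otherwise.
3. Set $S_t=S_{t-1}+C_t-m-u_t$.

The corrections are specified in (8) and (10). The proofs need three propositions. The first controls $S_t$, the second constructs the corrections, and the third limits what any policy can do after a run of $n$ unusual costs.

**Proposition 2.** Under Algorithm 2, $\mathbb P(\max_{t\le k}|S_t|>s)\le K(k+1)e^{-cs}$ for all $k$ and $s\ge0$.

*Proof.* By irreducibility there is a function $\psi$ with
$$\mathbb E[C_0+\psi(x_1)\mid x_0=x,\ a_0=\pi_-(x)]=m_-+\psi(x).$$
The increments of $S$ have size at most 2. During a maximal run of $\pi_-$ that starts at time $j$,
$$S_t\le2+2\|\psi\|_\infty+W_t-\Delta(t-j+1),$$
where $W$ is a martingale with bounded increments and $W_{j-1}=0$.

For small $c$, Hoeffding's lemma makes $\exp\{c(W_t-\Delta(t-j+1))\}$ a supermartingale during the run. So the run exceeds $s$ with probability at most $Ke^{-cs}$. Every value $S_t>2$ arises in such a run. Sum over $j\le k$, and treat negative values symmetrically. ∎

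**Proposition 3.** There is an absolute constant $K_0$ with the following property. Let $B$ be analytic on $\{\operatorname{Re}w>-3/4\}$, with $B(0)=1$ and $|B|\le e^{10}$. For every real $n\ge1$ there is a series
$$N_n(z)=1-z+\sum_{t\ge1}b_n(t)z^t$$
such that
$$|b_n(t)|\le\frac{K_0}{(n+t)^2},\qquad|N_n(1-1/h)|\le\frac{K_0}h\Big|B\Big(\frac{h-1}n\Big)\Big|\quad(h\ge2).$$
Its coefficients are real if $B$ is real on the real axis.

*Proof.* Let $P$ be the second-order Taylor polynomial of $(1+w)^6/B(w)$ at 0. Cauchy's estimates bound its coefficients by an absolute constant. Put
$$\Psi(w)=\frac{B(w)P(w)}{(1+w)^6},\qquad w(z)=\frac z{n(1-z)},\qquad N_n(z)=(1-z)\Psi(w(z)).$$
The second inequality is immediate, since $w(1-1/h)=(h-1)/n$.

The map $w$ sends the unit disc into $\{\operatorname{Re}w>-1/2\}$. On the closure of this half-plane, Cauchy's estimates show that $\Psi,\Psi',\Psi''$ are $O((1+|w|)^{-4})$. By the choice of $P$, the function $\chi(w)=(\Psi(w)-1)/w$ vanishes to second order at 0. Moreover,
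$$N_n(z)-(1-z)=\frac zn\,\chi(w(z)).$$
The function $\chi\circ w$ is continuous on the closed disc. Its Taylor coefficients are therefore the Fourier coefficients of $\varphi(\theta)=\chi(w(e^{i\theta}))$.

On the circle,
$$|w|=\frac1{2n|\sin(\theta/2)|},\qquad\Big|\frac{dw}{d\theta}\Big|=n|w|^2,\qquad\Big|\frac{d^2w}{d\theta^2}\Big|\le2n^2|w|^3.$$

*Case 1: $|w|\le1$.* Here $|\chi^{(j)}(w)|\le K|w|^{2-j}$ for $j=0,1,2$. Thus $|\varphi|\le K|w|^2$ and $|\varphi''|\le Kn^2|w|^4$.

*Case 2: $|w|\ge1$.* Write $\varphi=\Psi(w)/w-n(e^{-i\theta}-1)$. The function $\Psi(w)/w$ and its first two $w$-derivatives are $O(|w|^{-5})$. Thus $|\varphi|\le K$ and $|\varphi''|\le Kn^2$, and $\varphi$ is $C^2$ across $\theta=0$.

Together the cases give $|\varphi|+n^{-2}|\varphi''|\le K\min\{1,(n\theta)^{-2}\}$. Hence $\|\varphi\|_1\le K/n$ and $\|\varphi''\|_1\le Kn$. The $t$-th Fourier coefficient is at most $K\min\{1/n,\ n/t^2\}$, which gives the bound on $b_n$. ∎

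**Proposition 4.** There is an absolute constant $K_1$ with the following property. Let $n$ be an integer with $4\le n\le H$. Let $F(z)=\sum d_kz^k$ have coefficients in $[-1,1]$, with $d_k\ge1/2$ for $k<n$. Then there are $J\le K_1H/n$ and $\zeta_1,\dots,\zeta_J\in\mathbb C$ such that
$$|F(1-1/h)|\ge e^{-K_1H/n}\prod_{j=1}^J\frac{|h-\zeta_j|}H\qquad\text{for all }h\in[H,2H].$$

*Proof.* Put $\kappa=n/4$. For complex $h$ with $\operatorname{Re}h>\kappa$, the point $z=1-1/h$ satisfies
$$1-|z|\ge\frac{1-|z|^2}2=\frac{2\operatorname{Re}h-1}{2|h|^2}\ge\frac\kappa{2|h|^2}.$$
So $G(h)=\kappa F(1-1/h)/(2h^2)$ has $|G|\le1$ on this half-plane. At $h=2\kappa$ we have $z^n\le e^{-2}$, and so $F(z)\ge h(\frac12-\frac32e^{-2})\ge h/4$. Thus $G(2\kappa)\ge1/16$.

The Blaschke factorization gives
$$|G(h)|=e^{-U(h)}\prod_\zeta\rho_\zeta(h),\qquad\rho_\zeta(h)=\frac{|h-\zeta|}{|h+\bar\zeta-2\kappa|}.$$
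Here $U\ge0$ is harmonic, and $\zeta$ runs over the zeros with multiplicity. At $2\kappa$,
$$U(2\kappa)+\sum_\zeta\log\frac1{\rho_\zeta(2\kappa)}\le\log16,\qquad
\log\frac1{\rho_\zeta(2\kappa)}\ge\frac{2\kappa(\operatorname{Re}\zeta-\kappa)}{|\zeta|^2}.$$
Let $Q=\{H/2\le\operatorname{Re}\zeta\le3H,\ |\operatorname{Im}\zeta|\le H\}$, and fix $h\in[H,2H]$.

*Case 1: $\zeta\in Q$.* Each such zero contributes at least $\kappa/(20H)$ to the sum. So there are $J\le KH/n$ of them. Each satisfies $\rho_\zeta(h)\ge|h-\zeta|/(6H)$.

*Case 2: $\zeta\notin Q$.* Then $|h-\zeta|\ge H/2$, so $|\zeta|\le5|h-\zeta|$. It follows that
$$\log\frac1{\rho_\zeta(h)}=\frac12\log\Big(1+\frac{4(h-\kappa)(\operatorname{Re}\zeta-\kappa)}{|h-\zeta|^2}\Big)\le\frac{50H}\kappa\log\frac1{\rho_\zeta(2\kappa)}.$$

Finally, Harnack's inequality gives $U(h)\le(2H/\kappa)U(2\kappa)$. Therefore
$$|F(1-1/h)|\ge|G(h)|\ge16^{-50H/\kappa}\,6^{-J}\prod_{\zeta\in Q}\frac{|h-\zeta|}H.\qquad∎$$

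By Assumption 2, there is $p\in(0,1/2]$ such that $\{C_k\ge3/4\}$ and $\{C_k\le1/4\}$ each have conditional probability at least $p$. For a block length $n$, let $R_j^+$ be the event that all costs at times $jn\le k<(j+1)n$ are at least $3/4$. Let $R_j^-$ be the event that they are all at most $1/4$. Under every policy, $\mathbb P(R_j^\pm\mid\mathcal F_{jn})\ge p^n$.

*Proof of Theorem 2.* Write $\mathcal E=\mathcal E(\mathcal H)$.

**Step 1 (Upper bound).** Let $J$ attain $\mathcal E$, and let $h_1,\dots,h_J\in[H,2H]$ attain $t_J$. Put $n=H/J$, so that $n\ge\mathcal E\ge1$ for large $H$. Define
$$B(w)=\prod_{j=1}^J\frac{w_j-w}{w_j+w},\qquad w_j=\frac{h_j-1}n\ge0.9J.$$
On $\operatorname{Re}w>-3/4$, each factor has modulus at most $(w_j+\frac34)/(w_j-\frac34)\le1+10/J$. So Proposition 3 applies. For $h\in\mathcal H$,
$$\Big|B\Big(\frac{h-1}n\Big)\Big|=\prod_j\frac{|h_j-h|}{h_j+h-2}\le t_J.$$

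Let $\bar S_k$ be $S_k$ clipped to $[-\Delta n/K_0,\ \Delta n/K_0]$. Run Algorithm 2 with
$$u_t=\sum_{k<t}b_n(t-k)\bar S_k.\tag{8}$$
Then $|u_t|\le\Delta\sum_{j\ge1}n/(n+j)^2\le\Delta$. Since $C_t-m=S_t-S_{t-1}+u_t$,
$$f(z)=N_n(z)\sum_k\bar S_kz^k+(1-z)\sum_k(S_k-\bar S_k)z^k.$$
Propositions 2 and 3 now give, for all $h\in\mathcal H$,
$$\mathbb E|Z_h|\le Kn\,t_J+KHe^{-cn}\le KHe^{-c\mathcal E}.$$
The factor $KH$ is absorbed because $\mathcal E\ge c\sqrt H$. Apply (1).

**Step 2 (Lower bound).** Fix a policy and an integer $n\in[4,H]$. The series
$$F(z)=\mathbb E[f(z)\mid R_0^+]-\mathbb E[f(z)\mid R_0^-]$$
satisfies the hypotheses of Proposition 4. By (1), $|F(1-1/h)|\le4p^{-n}\beta_C(\mu,h)$. Hence
$$\beta_C^*(\mathcal H)\ge\tfrac14\,p^n\,e^{-K_1H/n}\,t_{\lfloor K_1H/n\rfloor}.\tag{9}$$

Now let $J\ge0$ be the largest integer with $J\log(1/t_J)\le H$. Then $J\le K\sqrt H$. Evaluating the definition of $\mathcal E$ at $J$ and $J+1$ gives
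$$\mathcal E\ge\log(1/t_J)\ge J\log2,\qquad\mathcal E\ge H/(J+1).$$
If $J\ge2K_1$, take $n=\lceil K_1H/J\rceil$ in (9). This yields
$$\log(1/\beta_C^*(\mathcal H))\le K\big(H/J+J+\log(1/t_J)\big)\le K\mathcal E.$$
If $J<2K_1$, then $\mathcal E\ge cH$, and Theorem 1(a) at any one horizon in $\mathcal H$ gives the bound. ∎

*Proof of Theorem 3.*

**Step 1 (Corrections on a growing scale).** Use Proposition 3 with $B(w)=e^{-w}$. Run Algorithm 2 with
$$n_k=\max\Big\{1,\ \frac{K_0}\Delta\max_{j\le k}|S_j|\Big\},\qquad u_t=\sum_{k<t}b_{n_k}(t-k)S_k.\tag{10}$$
Thus, after a large error, corrections are spread over a longer period.

To check that $|u_t|\le\Delta$, fix $t$. Set $r_k=n_k/(n_k+t-k)$ for $k<t$, and $r_t=1$. Since $n_k$ is nondecreasing,
$$r_{k+1}-r_k\ge\frac{n_k}{n_k+t-k-1}-\frac{n_k}{n_k+t-k}\ge\frac{n_k}{(n_k+t-k)^2}.$$
Hence, on every trajectory,
$$|u_t|\le\Delta\sum_{k<t}\frac{n_k}{(n_k+t-k)^2}\le\Delta.$$

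**Step 2 (Upper bounds).** Since $|S_k|\le2(k+1)$, all series converge absolutely in the unit disc, and $f(z)=\sum_kS_kz^kN_{n_k}(z)$. Therefore
$$|Z_h|\le\frac Kh\sum_k(k+1)\gamma^ke^{-(h-1)/n_k}.\tag{11}$$
Proposition 2 gives $\mathbb P(n_k>\sqrt h)\le K(k+1)e^{-c\sqrt h}$. Splitting each term on this event gives $\mathbb E|Z_h|\le Kh^2e^{-c\sqrt h}$. The CVaR bound follows from (1).

By Proposition 2 and the Borel–Cantelli lemma, almost surely $n_k\le K\log k$ for all large $k$, with a deterministic $K$. For large $h$, the terms of (11) with $k\le h^2$ then total at most $Kh\,e^{-ch/\log h}$. The other terms total at most $Kh^2e^{-h}$. This proves the almost-sure bound, and the VaR bound follows from (2).

**Step 3 (CVaR lower bound).** For the interval $[H,2H]$, Chebyshev's theorem gives $t_J=2\cdot4^{-J}$ for $J\ge1$. Thus $\mathcal E\asymp\sqrt H$, and Theorem 2 applies.

**Step 4 (VaR lower bound).** VaR ignores a rare initial run, so we place the run at a random time instead.

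Suppose that $\beta_V(\mu,h)\le\beta$ for all $h\in[H,2H]$. Put $q=2\alpha-1$ and $\Omega_h=\{|Z_h|\le\beta\}$, so that $\mathbb P(\Omega_h)\ge q$ by (2). Choose
$$n=\Big\lfloor\frac{\log H}{2\log(1/p)}\Big\rfloor,\qquad L=\lfloor H/n\rfloor.$$
Then $p^{-n}/L\to0$.

Construct a pair of trajectories as follows. Draw $j$ uniformly from $\{0,\dots,L-1\}$, and run $\mu$ to time $jn$. Continue twice, independently given $\mathcal F_{jn}$, once conditioned on $R_j^+$ and once on $R_j^-$. This construction does not depend on $h$.

For fixed $h$, let $X_j=\mathbb P(\Omega_h\mid\mathcal F_{jn})$ and $X_j^\pm=\mathbb P(\Omega_h\mid\mathcal F_{jn},R_j^\pm)$. Jensen's inequality gives
$$(X_j^\pm-X_j)^2\le p^{-n}\,\mathbb E[(X_{j+1}-X_j)^2\mid\mathcal F_{jn}].$$
The expected squared increments of the martingale $X$ sum to at most 1. Averaging over $j$, we find that both trajectories lie in $\Omega_h$ with probability
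$$\mathbb E[X_j^+X_j^-]\ge\mathbb E[X_j^2]-2\sqrt{p^{-n}/L}\ge q^2/2$$
for large $H$.

By Fubini's theorem, there is one pair whose members both lie in $\Omega_h$ for all $h$ in a set $\mathcal G\subseteq[H,2H]$ of measure at least $q^2H/2$. The difference of their cost series is $z^{jn}F(z)$, where $F$ satisfies the hypotheses of Proposition 4. Since $jn\le h$, we have $(1-1/h)^{jn}\ge1/4$. Thus $|F(1-1/h)|\le8\beta$ on $\mathcal G$.

For every $\zeta\in\mathbb C$,
$$\int_{\mathbb R}\log^+\frac H{|h-\zeta|}\,dh\le2H.$$
Taking logarithms in Proposition 4 and averaging over $\mathcal G$ gives
$$\log\frac1{8\beta}\le K_1\Big(1+\frac4{q^2}\Big)\frac Hn\le\frac{KH}{\log H}.\qquad∎$$

**Remark 1.** The upper bounds in Theorems 2 and 3 do not use Assumption 2. Algorithm 2 also needs little knowledge of the model. It suffices to know two stationary policies whose average costs lie on opposite sides of $m$, and a lower bound on their distances from $m$.

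### Promotional Give-Away Problem

Take one state and two advertisements, redeemed with probabilities $0<p_0<p_1<1$. Each redemption costs 1. Then
$$g(\eta)=\frac1\eta\log(1-p_0+p_0e^\eta),\qquad I^+(m)=\int_0^\infty(m-g(\eta))^+\,d\eta.$$
In particular,
$$I(p_0+\varepsilon)=\frac{\varepsilon^2}{p_0(1-p_0)}+O(\varepsilon^3).$$
So any small fixed increase in the mean cost rate buys an exponentially narrow distribution, while every fixed mixture of the advertisements needs a tolerance of order at least $\sqrt H$. For $p_0=1/4$, $p_1=3/4$ and $m=1/2$, the exponent is $I(m)=I^*\approx0.283$.

Theorem 2 shows how the exponent decays as the horizon becomes less certain, in this example and in every MDP satisfying the assumptions.

1. **A relative error $r\in(0,1]$.** For $\mathcal H=[H,(1+r)H]$, we have $t_J=2(r/4)^J$. Hence
$$\log\frac1{\beta_C^*(\mathcal H)}\asymp\min\Big\{H,\ \sqrt{H\log(4/r)}\Big\}.$$
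An exponent of order $H$ therefore requires knowing the horizon to exponentially small relative error.

2. **A list of $\ell\ge2$ equally spaced horizons from $H$ to $2H$.** Here $t_J=0$ for $J\ge\ell$. For $1\le J<\ell$, the list contains $J+1$ equally spaced points with gap at least $H/(2J)$. A $J$-th finite difference gives $t_J\ge J!/(4J)^J\ge(4e)^{-J}$. Hence
$$\log\frac1{\beta_C^*(\mathcal H)}\asymp\max\{H/\ell,\ \sqrt H\}.$$

All the results are asymptotic for a fixed MDP. Theorem 1 identifies the leading constants. Theorems 2 and 3 identify the orders of the exponents and leave their best constants open.
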